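# A Remez Algorithm for Rational Chebyshev Approximation on an Interval That Converges from Every Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange method for best rational approximation breaks down when every solution of its levelled equations has a pole in the interval. We show that such poles do no harm if the solution is selected by the position of its eigenvalue. The real rational functions of type $(m,n)$ fall into $n+1$ overlapping classes, and the least error in the $j$th class equals the supremum, over all references, of the modulus of the $j$th eigenvalue. This leads to an exchange algorithm that, in exact arithmetic, never breaks down. For every continuous real function on a compact interval, every type and every starting reference, its levels increase to the minimax error and its trial functions converge in measure to the best approximation. If the latter is nondegenerate, the convergence is uniform and the algorithm eventually coincides with the classical one. In degenerate cases, running it on the lower types as well gives pole-free approximations whose errors converge geometrically to the minimax error.

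## 1. Introduction

Let $f$ be a continuous real function on $\Delta=[a,b]$, let $\|\cdot\|$ be the maximum norm on $\Delta$, and let $\Pi_k$ denote the real polynomials of degree at most $k$. For integers $m,n\ge0$ we seek the minimum $e^*$ of $e(R)=\|f-R\|$ over

$$\mathcal R=\{P/Q:\ P\in\Pi_m,\ Q\in\Pi_n,\ Q>0\text{ on }\Delta\}.$$

It is attained by a unique function $R^*$ [6]. The *defect* of $R=P_0/Q_0$, written in lowest terms, is $d=\min(m-\deg P_0,\,n-\deg Q_0)$. For $R=0$ we take $Q_0=1$ and $d=n$. The function is *degenerate* if $d>0$.

The Remez exchange method was extended to this problem by Werner [18] and Maehly [16]. On a reference of $m+n+2$ points it determines a trial function whose error alternates with constant modulus, and it then moves the reference to extrema of that error. The first task is a symmetric eigenvalue problem with $n+1$ eigenvalues [19], [11]. The method uses the solution that has no pole in $\Delta$, and there may be none. Convergence is known when $R^*$ is nondegenerate and the start is good enough, or under the assumption that no breakdown occurs [17], [3]. The modern implementation of Filip, Nakatsukasa, Trefethen and Beckermann [11] therefore relies on other methods to find a starting reference.

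Poles, nonexistence and degeneracy led Jing and Fam [13] to replace exchange by descent. Their algorithm also works with the extrema of the current error, and its limit points are stationary when the parameters range over a polytope on which the approximating function is analytic. They conjectured that, for rational functions, it reaches $R^*$ from every initial approximation. We do not decide this for their iteration. We show that the exchange method itself can be given that property.

The known globally convergent methods work differently. Differential correction [7], [2], [10] needs, on an interval, a linear program with infinitely many constraints at each step. The combined method of Kaufman, Leeming and Taylor [14] works on a finite set and solves its subproblems by differential correction. A projection method is given in [9]. On finite sets, an eigenvalue lower bound that is exact under an additional condition is studied in [20]. We know of no earlier method based on the levelled equations alone that converges from an arbitrary reference.

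Our approach is to follow the $j$th eigenvalue $\lambda_j(X)$ of the reference $X$, whether or not its trial function has poles. We define classes $\mathcal R_0,\dots,\mathcal R_n$ with union $\mathcal R$ and prove that

$$\min_{R\in\mathcal R_j}e(R)=\sup_X|\lambda_j(X)|,\qquad\text{and hence}\qquad e^*=\min_{0\le j\le n}\ \sup_X|\lambda_j(X)|. \tag{1}$$

No assumption beyond continuity of $f$ is needed. The proof is constructive. If a trial function has error exceeding its level, then inserting narrow pairs of points raises the level. Pairs can then be deleted, without loss, until the reference has its original size.

Formula (1) may be viewed as a counterpart on an interval of the theorem of Adamjan, Arov and Krein [1]. For $m=n$ our classes correspond to the classification of rational functions by the Cauchy index [12], [4]. Enlarging a problem temporarily to escape a false optimum is familiar from low-rank semidefinite programming [5].

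Section 2 states the algorithm. Section 3 proves (1) and the convergence theorem. Section 4 treats the rate of convergence and derives a sharp quantitative form of Löwner's theorem on operator monotone functions. Section 5 contains examples.

## 2. The Algorithm

Put $N=m+n+2$. For $k\ge n$, a *reference of order $k$* is a set $X$ of $N+2(k-n)$ distinct points of $\Delta$. Ordinary references have order $n$. Write

$$\omega(z)=\omega_X(z)=\prod_{x\in X}(z-x),\qquad \sigma(x)=\operatorname{sgn}\omega'(x),\qquad w(x)=\frac1{|\omega'(x)|}.$$

The signs $\sigma$ alternate on $X$. For a function $y$ on $X$, define quadratic forms on $\Pi_k$ by

$$H_y(U)=\sum_{x\in X}\frac{y(x)U(x)^2}{\omega'(x)},\qquad B(U)=\sum_{x\in X}w(x)U(x)^2 .$$

The same letters denote the associated bilinear forms. Thus $H_y(U)$ is the divided difference of $yU^2$ on $X$, the form $B=H_\sigma$ is positive definite, and

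$$|H_y(U)|\le B(U)\max_X|y|. \tag{2}$$

Let $\lambda_0(X)\ge\dots\ge\lambda_k(X)$ be the eigenvalues of $H_f$ relative to $B$. By (2), they lie in $[-\|f\|,\|f\|]$.

A function $u$ on $X$ is the restriction of an element of $\Pi_{m+k-n}$ exactly when $\sum_X uV/\omega'=0$ for all $V\in\Pi_k$. Hence $Q\ne0$ is an eigenvector with eigenvalue $\lambda$ exactly when

$$(f-\lambda\sigma)Q=P\quad\text{on }X \tag{3}$$

for some $P\in\Pi_{m+k-n}$. For $k=n$ these are the usual levelled equations.

For $0\le j\le n$, define the *$j$th level* of a reference of order $k$ by

$$v_j(X)=\max\{\lambda_j(X),\,-\lambda_{j+k-n}(X)\}.$$

The two eigenvalues here are the $(j+1)$st largest and the $(n-j+1)$st smallest. We have $v_j\ge0$, and $v_j=|\lambda_j|$ when $k=n$. Replacing $f$ by $-f$ and $j$ by $n-j$ leaves the level unchanged.

Fix a constant $\beta>0$. The algorithm stores references $X^0,\dots,X^n$ of order $n$, with levels $h_j=v_j(X^j)$. Initially they are arbitrary and may all be equal. One iteration consists of the following steps.

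*Step 1.* Choose $j$ with the smallest $h_j$, and put $X=X^j$, $h=h_j$. Take any solution $(P,Q)$ of (3) with $\lambda=\lambda_j(X)$ and $\|Q\|=1$. The trial function is $P/Q$.

*Step 2.* Find the maximum $\gamma$ on $\Delta$ of

$$g=|Q|\,\bigl(|fQ-P|-h|Q|\bigr).$$

If $\gamma=0$, stop and return $P/Q$ in lowest terms.

*Step 3 (classical exchange).* If $h>0$ and $Q$ has no zero in $\Delta$, choose a set $X'$ of $N$ points at which $f-P/Q$ alternates in sign with modulus at least $h$, including a point of greatest modulus. If $v_j(X')\ge h+\beta\gamma^2$, replace $X^j$ by $X'$ and end the iteration. In all other cases go on to Step 4.

*Step 4 (insertion).* Let $J$ be a component of $\{x\in\Delta:g(x)\ge\gamma/2\}$ that contains a maximum point of $g$. Divide $J$ into $n+1$ intervals of equal length $\ell$, with left endpoints $t_0,\dots,t_n$. Put

$$X_\tau=X\cup\{t_l,\ t_l+\tau\ell:\ l=0,\dots,n\}.$$

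Take the first $\tau$ among $\frac12,\frac14,\dots$ for which $v_j(X_\tau)\ge h+\beta\tau^2$.

*Step 5 (deletion).* Delete from $X_\tau$ either two consecutive points or the first and last points, making the choice that leaves the largest value of $v_j$. Do this $n+1$ times, and replace $X^j$ by the result.

Where $Q\ne0$ we have $g=(|f-P/Q|-h)Q^2$. The function $g$ is continuous even if the trial function has poles, and it vanishes on $X$ and at the zeros of $Q$. Therefore $\gamma\ge0$, and the interval $J$ contains neither a point of $X$ nor a pole. In particular, $X_\tau$ is a reference of order $2n+1$.

Apart from the searches on $\Delta$, the work consists of symmetric eigenvalue problems of size at most $2n+2$. Throughout, all operations are assumed exact.

## 3. The Convergence Theorem

We begin with the classes $\mathcal R_j$. For $R\in\mathcal R$, the form $H_R$ on $\Pi_n$ makes sense even when some of the $N$ nodes coincide, because

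$$H_R(U)=\frac1{2\pi i}\oint_\Gamma\frac{R(z)U(z)^2}{\omega(z)}\,dz. \tag{4}$$

Here $\Gamma$ surrounds $\Delta$ and no pole of $R$.

**LEMMA 1.** *Let $R=P_0/Q_0\in\mathcal R$ be in lowest terms, with defect $d$. For any $N$ nodes in $\Delta$, distinct or not, the kernel of $H_R$ on $\Pi_n$ is $Q_0\Pi_d$. The numbers $p(R)$ and $q(R)$ of its positive and negative squares do not depend on the nodes, and $p(R)+q(R)=n-d$.*

*Proof.* Let $S\in\Pi_{N-1}$ be the Hermite interpolant of $RU$. Then $H_R(U,V)$ is the divided difference of $SV$. If $\deg S\le m$, it vanishes for all $V\in\Pi_n$. Otherwise it does not vanish for $V=x^{N-1-\deg S}\in\Pi_n$. So $U$ is in the kernel exactly when $\deg S\le m$.

In that case $P_0U-Q_0S$ is divisible by $\omega$ and has degree less than $N$, so it is zero. This gives $U\in Q_0\Pi_d$. The converse is immediate. Finally, the form (4) is continuous and has constant rank on the connected set $\Delta^N$, so its inertia is constant. □

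*Definition 1.* For $0\le j\le n$, let $\mathcal R_j=\{R\in\mathcal R:\ p(R)\le j,\ q(R)\le n-j\}$.

A function of defect $d$ belongs to exactly $d+1$ of these classes.

**COROLLARY 1.** *If $X$ has order $n$ and $R\in\mathcal R_j$, then $|\lambda_j(X)|\le e(R)$.*

*Proof.* The $(j+1)$st largest eigenvalue of $H_R$ relative to $B$ is zero. Apply (2) to $f-R$ and use the minimax principle for eigenvalues. □

This extends the bound of de la Vallée Poussin to references that have no pole-free trial function. The next lemma justifies Step 5.

**LEMMA 2.** *Let $X$ have order $k>n$, and let $0\le j\le n$. One can delete two consecutive points of $X$, or its first and last points, so that the remaining reference $Y$ satisfies $v_j(Y)\ge v_j(X)$.*

*Proof.* Put $m'=m+k-n$, so that $X$ has $L=m'+k+2$ points. Call a pair $(P,Q)\in\Pi_{m'}\times\Pi_k$ *general* if $Q$ has $k$ distinct complex zeros, none of which lies in $X$ or is a zero of $P$.

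We first reduce to the case where all solutions of (3) are general. Consider the semialgebraic set of all $y\in\mathbb R^X$ satisfying $yQ=P$ on $X$ for some nongeneral pair with $Q\ne0$. It has dimension at most $L-2$, as the following three cases show.

- If $Q$ has no zero in $X$, the pair determines $y$. It lies in a proper algebraic subset of a projective space of dimension $L-1$.
- If $Q$ vanishes at exactly $r\ge1$ points of $X$ and $P\ne0$, cancel the $r$ common linear factors. The reduced pair and the $r$ free values of $y$ account for $(L-1-2r)+r\le L-2$ parameters.
- If $P=0$, then $y$ is supported on at most $k\le L-2$ points.

Adding multiples of $\sigma$ gives a set of dimension at most $L-1$. The levels depend continuously on $f|_X$, and there are finitely many choices of $Y$. We may therefore assume that $f|_X$ lies outside this set. By the symmetry $f\mapsto-f$, we may also assume $v_j(X)=\lambda_j(X)=:h$.

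Now $f-h\sigma$ agrees on $X$ with $R=P/Q$ for a general pair. Let $Y$ be either $X$, with $U\in\Pi_k$, or $X$ less two points, with $U\in\Pi_{k-1}$. In both cases $RU^2/\omega_Y=O(z^{-2})$ at infinity. Hence, on $Y$,

$$H_R(U)=-\sum_{Q(t)=0}\frac{\operatorname{res}_tR}{\omega_Y(t)}\,U(t)^2. \tag{5}$$

The $k$ values $U(t)$ are independent, subject only to conjugate symmetry. So a pair of conjugate poles contributes one square of each sign, and a real pole contributes one square with the sign of $-\operatorname{res}_tR/\omega_Y(t)$.

On $X$, the form $H_R=H_f-hB$ thus has rank $k$. It follows that $h$ is a simple eigenvalue, and that there are $j$ positive and $k-j$ negative squares. For each gap $G$ between consecutive points of $X$, let $c(G)$ be the number of poles in $G$ giving negative squares, minus the number giving positive squares.

Suppose $c(G)\ge1$ for some $G$, and delete the endpoints of $G$. This reverses the sign of $\omega$ only on $G$, and preserves $\sigma$ at the remaining points. By (5), the form $H_f-hB=H_R$ on $Y$ has $j+c(G)\ge j+1$ positive squares. Hence $\lambda_j(Y)>h$.

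Otherwise $c(G)\le0$ for every $G$, and we delete the first and last points. This reverses the sign of $\omega$ on all the gaps and nowhere else. It also reverses $\sigma$ at the remaining points, so $H_R=H_f+hB$ on $Y$. By (5), this form has

$$k-j-\sum_Gc(G)\ \ge\ n-j+1$$

negative squares. The $(n-j+1)$st smallest eigenvalue on $Y$ is therefore less than $-h$. In both cases $v_j(Y)>h$. □

We turn to Step 4. The estimates must remain valid when reference points coalesce and when eigenvalues become multiple. By *the data* we mean $m,n,\Delta,\beta$, a positive bound $M\ge\|f\|$, and a modulus of continuity for $f$.

In the next two lemmas, $X,h,P,Q$ are as in Step 1, with any $j$. By symmetry we assume $\lambda_j(X)=h\ge0$. Let $T\subset\Pi_n$ be the span of all eigenvectors with eigenvalues at least $h$. Then $Q\in T$ and $\dim T\ge j+1$. We need a constant $\kappa$ such that

$$B(U)\le\kappa^2\|U\|^2\qquad(U\in T). \tag{6}$$

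For a fixed reference one can take $\kappa^2=\sum_Xw$. A positive level gives a constant independent of the reference.

**LEMMA 3.** *If $h\ge\mu>0$, then (6) holds with $\kappa$ depending only on $\mu$ and the data.*

*Proof.* By Jackson's theorem there is a polynomial $\pi$ with $\|f-\pi\|\le\mu/2$, whose degree and norm are bounded in terms of $\mu$ and the data. For $U\in T$, (2) gives

$$\mu B(U)\le H_f(U)\le H_\pi(U)+\tfrac\mu2B(U).$$

The divided difference $H_\pi(U)$ equals $(\pi U^2)^{(N-1)}(\xi)/(N-1)!$ for some $\xi\in\Delta$. It is therefore at most $C\|U\|^2$, with $C$ depending only on $\mu$ and the data. □

**LEMMA 4.** *Suppose that (6) holds and $\gamma\ge\eta>0$. There are $c_0>0$ and $\tau_0\in(0,\frac12]$, depending only on $\kappa$, $\eta$ and the data, such that*

$$\lambda_j(X_\tau)\ge h+c_0\tau\qquad(0<\tau\le\tau_0).$$

*Proof.* In this proof $c,C,c_1,C_1$ are positive constants with the same dependence. Lagrange's formula gives

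$$\|W\|\le(b-a)^{N-1}\sum_Xw|W|\qquad(W\in\Pi_{N-1}). \tag{7}$$

Put $y=f-h\sigma$ on $X$. Since $PQ=yQ^2$ on $X$, (6) and (7) give $\|PQ\|\le C$. For polynomials of bounded degree, $\|P\|\|Q\|\le C\|PQ\|$ by compactness. Hence $\|P\|\le C$.

The modulus of continuity of $g$ is thus controlled. Since $g=0$ on $X$ and $g\ge\eta/2$ on $J$, we obtain

$$\ell\ge c,\qquad\operatorname{dist}(J,X)\ge c,\qquad |Q|\ge c\ \text{ on }J.$$

Let $R=P/Q$. The error $f-R$ has a constant sign $s$ on $J$, and $s(f-R)-h\ge\eta/2$ there.

Let $\Omega$ be the node polynomial of $X_\tau$. In each inserted pair, let $\xi_l$ be the point at which $\Omega'$ has sign $s$, and let $\zeta_l$ be the other point. Define

$$Z(x)=\prod_{l=0}^n(x-\zeta_l),\qquad \rho(x)=\prod_{l=0}^n\frac{x-\zeta_l}{x-\xi_l},\qquad r_l=\operatorname{res}_{\xi_l}\frac\rho\omega=\frac{Z(\xi_l)^2}{\Omega'(\xi_l)}.$$

Points of different pairs are at least $\ell/2$ apart, and $|\xi_l-\zeta_l|=\tau\ell$. Therefore

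$$c\tau\le sr_l\le C\tau,\qquad \rho>0\ \text{ and }\ |\rho-1|\le C\tau\ \text{ on }X. \tag{8}$$

We test the forms $\tilde H_f,\tilde B$ of $X_\tau$ on the subspace $ZT\subset\Pi_{2n+1}$. Since $Z^2/\Omega=\rho/\omega$, we have for $U\in T$

$$\tilde B(ZU)=\sum_X\rho wU^2+\sum_l|r_l|U(\xi_l)^2\le C\|U\|^2, \tag{9}$$

$$K(U):=(\tilde H_f-h\tilde B)(ZU)=\sum_X\frac{\rho yU^2}{\omega'}+\sum_lr_l\bigl(f(\xi_l)-sh\bigr)U(\xi_l)^2 .$$

Expand $U$ in eigenvectors, and let $\bar U$ be obtained by multiplying the component with eigenvalue $\lambda$ by $\lambda-h$. Put $u=B(\bar U)^{1/2}$. Since $0\le\lambda-h\le M$, we have $B(\bar U,U)\ge u^2/M$. By (3), there is $P_U\in\Pi_m$ with

$$yU=P_U+\sigma\bar U\quad\text{on }X.$$

The function $P_UU\rho/\omega$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Subtracting this sum from $K(U)$ yields

$$K(U)=\sum_X\rho w\bar UU+\sum_lr_l\bigl[(f-sh)U^2-P_UU\bigr](\xi_l). \tag{10}$$

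By (6) and (8), the first sum is at least $u^2/M-C\tau u\|U\|$.

For the second sum, note that $W=P_UQ-PU$ has degree less than $N$ and equals $-\sigma\bar UQ$ on $X$. By (6), (7) and the Cauchy–Schwarz inequality, $\|W\|\le Cu$. Hence $|P_U-RU|\le Cu$ on $J$, and the second sum is at least

$$\sum_l|r_l|\,\bigl[s(f-R)-h\bigr](\xi_l)\,U(\xi_l)^2-C\tau u\|U\|.$$

The $n+1$ points $\xi_l$ are uniformly separated, so $\sum_lU(\xi_l)^2\ge c\|U\|^2$. Altogether,

$$K(U)\ge\frac{u^2}M-C_1\tau u\|U\|+c_1\tau\|U\|^2\ge\Bigl(c_1\tau-\tfrac14MC_1^2\tau^2\Bigr)\|U\|^2 .$$

For small $\tau$, this and (9) give $\tilde H_f\ge(h+c_0\tau)\tilde B$ on $ZT$. That subspace has dimension at least $j+1$, and the minimax principle finishes the proof. □

Quantities belonging to the $\nu$th iteration will carry the superscript $(\nu)$.

**THEOREM 1.** *Whatever rule is used to choose $j$ in Step 1, every iteration with $\gamma>0$ can be completed and strictly increases $h_j$. Either the algorithm stops, or $\gamma^{(\nu)}\to0$.*

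*Proof.* Assume (6) and $\gamma\ge\eta$. By Lemma 4, the test in Step 4 is passed for all $\tau\le\tau_1:=\min(\tau_0,c_0/\beta)$, so the accepted value is at least $\tau_1/2$. By Lemma 2, Step 5 does not lower the level. Whether the iteration ends in Step 3 or in Step 5, $h_j$ increases by at least

$$\Phi(\kappa,\eta)=\beta\min(\eta^2,\ \tau_1^2/4)>0. \tag{11}$$

After the first use of an index, its level is bounded below by a positive number. Lemma 3 therefore gives one $\kappa$ that serves for the entire run. The sum of all increases is at most $(n+1)M$. So, for each $\eta>0$, only finitely many iterations have $\gamma\ge\eta$. □

The definition of $\gamma$ gives

$$\|PQ\|\le\gamma+2M. \tag{12}$$

Thus the trial pairs form a bounded sequence.

**LEMMA 5.** *Consider a sequence of iterations with the same index $j$, along which $\gamma\to0$, $h\to\bar h$ and $(P,Q)\to(\bar P,\bar Q)$. Then $R=\bar P/\bar Q$, reduced to lowest terms, belongs to $\mathcal R_j$, and $e(R)\le\bar h$. The same holds for a single iteration with $\gamma=0$.*

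*Proof.* A single iteration is treated as a constant sequence. We have $\|\bar Q\|=1$, and $|f-R|\le\bar h$ wherever $\bar Q\ne0$. So the reduced function $R=P_0/Q_0$ has no pole in $\Delta$, and $e(R)\le\bar h$. Moreover $(\bar P,\bar Q)=D\,(P_0,Q_0)$, where $D$ is a polynomial of degree at most the defect $d$ of $R$.

Pass to a subsequence on which the references converge in $\Delta^N$. Choose $\Gamma$ in (4) symmetric about the real axis and avoiding the zeros of $\bar Q$. Let $D_\nu$ be the monic real polynomial formed from the zeros of $Q^{(\nu)}$ inside $\Gamma$. For large $\nu$ it has a fixed degree $r\le d$, and it converges to a factor $\bar D$ of $D$ that is prime to $Q_0$.

Let $K_\nu$ be the form $H_f-\lambda_jB$ of the $\nu$th iteration. By (3), for $S\in\Pi_{n-r}$,

$$K_\nu(D_\nu S)=\frac1{2\pi i}\oint_\Gamma\frac{P^{(\nu)}}{Q^{(\nu)}}\,\frac{(D_\nu S)^2}{\omega^{(\nu)}}\,dz\ \longrightarrow\ H_R(\bar DS),$$

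where $H_R$ is taken on the limiting nodes.

Since $\bar D$ and $Q_0$ are coprime and $r\le d$, we have $\bar D\Pi_{n-r}+Q_0\Pi_d=\Pi_n$. By Lemma 1, the limiting form in $S$ has $p(R)$ positive and $q(R)$ negative squares. For large $\nu$, the form $K_\nu$ has at least as many of each. But $K_\nu$ has at most $j$ positive and at most $n-j$ negative squares. Hence $R\in\mathcal R_j$. □

**THEOREM 2.** *For every $f\in C(\Delta)$ and $0\le j\le n$, the error $e$ attains its minimum on $\mathcal R_j$, and (1) holds with $X$ ranging over the references of order $n$.*

*Proof.* Run the algorithm with the index $j$ held fixed. Theorem 1, (12) and Lemma 5 give $R\in\mathcal R_j$ with $e(R)\le\sup_X|\lambda_j(X)|$. Corollary 1 gives the reverse inequality for every member of $\mathcal R_j$. The second formula in (1) follows because the classes cover $\mathcal R$. □

**THEOREM 3.** *Let $f\in C(\Delta)$, let $d$ be the defect of $R^*$, and start the algorithm of Section 2 from any references. If it stops, then $h=e^*$ and it returns $R^*$. Otherwise the following hold.*

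(a) *The levels $h^{(\nu)}$ are nondecreasing and converge to $e^*$.*

(b) *Every limit point of $(P^{(\nu)},Q^{(\nu)})$ has quotient $R^*$, and the trial functions converge to $R^*$ in measure. If $d=0$, they are eventually pole-free and converge uniformly.*

(c) *The number of iterations needed to reach $e^*-h\le\varepsilon$ is bounded in terms of $\varepsilon$, the data and the starting references only.*

*Proof.* Choose $j^*$ with $R^*\in\mathcal R_{j^*}$. By Step 1 and Corollary 1, we always have $h\le h_{j^*}\le e^*$. Also, $h=\min_jh_j$ never decreases.

Every subsequence has a further subsequence to which Lemma 5 applies. Its limit $R$ satisfies $e^*\le e(R)\le\lim h\le e^*$, so $R=R^*$ by uniqueness. This proves (a) and the first assertion of (b). The same argument covers a stop.

Along such a subsequence, the trial functions converge to $R^*$ except possibly at the zeros of the factor $D$, of which there are at most $d$. This implies convergence in measure of the whole sequence. If $d=0$, then $D$ is a nonzero constant, which gives the rest of (b).

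For (c), we first claim that there is $\eta>0$, depending only on $\varepsilon$ and the data, such that $\gamma<\eta$ implies $e^*-h\le\varepsilon$. Otherwise there are functions $f_i$ with the same data, and trial pairs for them, with $\gamma\to0$ and $h<e^*(f_i)-\varepsilon$. By (12) and the Arzelà–Ascoli theorem, we may assume that the functions, pairs and levels converge. Let $\bar f$ be the limit of the $f_i$. As in the first paragraph of the proof of Lemma 5, we obtain $R\in\mathcal R$ with $\|\bar f-R\|\le e^*(\bar f)-\varepsilon$, which is impossible.

Now consider the iterations before $\gamma$ first falls below $\eta$. The starting references give a constant $\kappa_0$ in (6). So the first use of an index raises its level to at least $\mu=\Phi(\kappa_0,\eta)$. Lemma 3 and (11) bound every later increase from below. Since the total increase is at most $(n+1)M$, (c) follows. □

The bound in (c) does not involve the distance of the poles of $R^*$ from $\Delta$, or any other measure of near-degeneracy.

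## 4. Discussion

We first show that Steps 4 and 5 are used only finitely often in a nondegenerate problem.

**THEOREM 4.** *Suppose that $R^*$ is nondegenerate and the algorithm does not stop. From some iteration on, Step 1 always selects $j=p(R^*)$ and the classical exchange of Step 3 is always accepted. There are $C>0$ and $0<\theta<1$ such that, for large $\nu$,*

$$e^*-h^{(\nu)}\le C\theta^\nu,\qquad\|P^{(\nu)}/Q^{(\nu)}-R^*\|\le C\theta^\nu .$$

*Proof.* We have $e^*>0$. Indeed, if $e^*=0$, then every selected level is zero and is made positive, which can happen only finitely often.

By Theorem 3, the trial function $R=P/Q$ tends uniformly to $R^*$, and $|Q|$ is eventually bounded away from zero. On a fixed reference, $H_{R^*}$ has rank $n$ and $H_R$ has rank at most $n$. So the two eventually have the same inertia. On the current reference $H_R=H_f-\lambda_jB$, and therefore $j=p(R)=p(R^*)$.

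The errors $f-R$ are equicontinuous and alternate on $X'$ with modulus at least $h$, where $h\to e^*>0$. The points of $X'$ thus stay uniformly apart. By compactness, the weights on $X'$ are bounded above and below, and the nonzero eigenvalues of $H_R$ on $X'$ are bounded away from zero. Its zero eigenvalue is simple, occupies position $j$, and has eigenvector $Q$.

Put $\delta=e(R)-h$, which tends to zero. On $X'$ we can write $f-R=s\sigma(h+z)$, where $s=\pm1$, $0\le z\le\delta$, and $z=\delta$ at some point. Thus

$$H_f=H_R+shB+sH_{\sigma z}.$$

First-order perturbation of a simple eigenvalue gives, for some $c\in(0,1)$ and all large $\nu$,

$$s\lambda_j(X')=h+\frac{\sum_{X'}zwQ^2}{\sum_{X'}wQ^2}+O(\delta^2)\ \ge\ h+c\delta .$$

Since $\gamma\le\delta$, the test in Step 3 is eventually passed.

Because $\delta\ge e^*-h$, the quantity $e^*-h$ is multiplied by at most $1-c$ in each later iteration. Because the new level is at most $e^*$, we also have $e(R)-e^*\le\delta\le(e^*-h)/c$. The strong unicity theorem [6] states that $\|R-R^*\|\le C(e(R)-e^*)$ for all $R\in\mathcal R$ when $R^*$ is nondegenerate. This gives the last estimate. □

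If local maxima are chosen in Step 3 in the usual way, the algorithm therefore inherits the quadratic convergence of the classical method in regular cases [8].

When $R^*$ is degenerate, the trial functions may keep poles in $\Delta$. Pole-free approximations and a stopping test are obtained as follows.

**COROLLARY 2.** *Let $f\in C(\Delta)$. Run the algorithm side by side for the types $(m-r,n-r)$, $0\le r\le\min(m,n)$. Let $\bar e_\nu$ be the least error among the zero function and the pole-free functions produced in the first $\nu$ iterations of these runs. Let $h^{(\nu)}$ be the level of the run with $r=0$, held constant if that run stops. Then*

$$h^{(\nu)}\le e^*\le\bar e_\nu,\qquad h^{(\nu)}\to e^*,\qquad\bar e_\nu-e^*=O(\theta^\nu)$$

*for some $\theta<1$. In particular, the test $\bar e_\nu-h^{(\nu)}\le\varepsilon$ is eventually met for every $\varepsilon>0$.*

*Proof.* The statements about $h^{(\nu)}$ are in Theorem 3. If $R^*=0$, then $\bar e_\nu=e^*$. Otherwise $R^*$ is the best approximation of type $(m-d,n-d)$ and is nondegenerate in that type. Apply Theorems 3 and 4 to that run. □

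Theorem 2 also has a meaning outside computation. A function $\varphi\in C(\Delta)$ is *operator monotone* if $\varphi(A_-)\le\varphi(A_+)$ for all real symmetric matrices $A_-\le A_+$, of any size, with spectra in $\Delta$.

**COROLLARY 3.** *The uniform distance from $f\in C(\Delta)$ to the operator monotone functions equals*

$$s(f)=\tfrac12\sup\lambda_{\max}\bigl(f(A_-)-f(A_+)\bigr),$$

*where the supremum is over all such pairs. The distance to the rational operator monotone functions is the same.*

*Proof.* If $\varphi$ is operator monotone, then $f(A_-)-f(A_+)\le2\|f-\varphi\|I$. So the distance is at least $s(f)$.

For the converse take $m=n$, and split a reference of order $n$ into the sets $X_\pm$ on which $\sigma=\pm1$. Each has $n+1$ points. Since $H_1=0$ on $\Pi_n$, the sums $\sum_{X_+}wU^2$ and $\sum_{X_-}wU^2$ both equal $B(U)/2$. Give $\Pi_n$ this inner product.

Let $A_\pm$ be multiplication by $x$ followed by interpolation on $X_\pm$. These operators are symmetric, with spectra $X_\pm$, and

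$$H_f(U)=\langle(f(A_+)-f(A_-))U,\,U\rangle .$$

For the function $x$, the left side is the square of the coefficient of $x^n$ in $U$. Hence $A_-\le A_+$, and consequently $\lambda_n(X)\ge-s(f)$. Corollary 1 gives $\lambda_n(X)\le\lambda_{j^*}(X)\le e^*$. By Theorem 2, some $R\in\mathcal R_n$ has $e(R)\le\max(s(f),e^*)$. Here $e^*\to0$ as $n\to\infty$.

It remains to see that $R$ is operator monotone. Place all nodes at a point $t\in\Delta$, and write $R(x)=\sum c_i(x-t)^i$. In a suitable basis $H_R$ has the Hankel matrix $(c_{i+l+1})_{i,l=0}^n$. This matrix is positive semidefinite, and its rank is the degree of $R$.

By the Hermite–Hurwitz theorem [12, Chapter XV], the signature of this matrix is the Cauchy index of $u\mapsto R(t+1/u)$. So all poles of that function are real and simple, with positive residues. Thus

$$R(x)=c_0+\sum_l\frac{a_l(x-t)}{1-u_l(x-t)},\qquad a_l>0,\ u_l\in\mathbb R .$$

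Each term is an increasing fractional linear function without a pole in $\Delta$, and is therefore operator monotone. □

The case $s(f)=0$ is a form of Löwner's theorem [15].

We close this section with the limits of the results. Lemma 1 uses the connectedness of $\Delta$, so unions of intervals, which are admitted in [13], are not covered. The bound in Theorem 3(c) is not claimed to be polynomial in $m$ and $n$. In degenerate problems we have proved a geometric rate for the upper bounds in Corollary 2, but not for the lower bounds.

## 5. Numerical Examples

The following examples are computed in closed form; no floating-point experiments are reported.

In the first two, $\Delta=[-1,1]$, $(m,n)=(0,1)$ and $f(x)=x+\alpha$. The class $\mathcal R_0$ consists of the nonpositive members of $\mathcal R$, and $\mathcal R_1$ of the nonnegative ones. On $X=\{-1,t,1\}$ the two eigenvalues are the roots of

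$$(t+\lambda)^2+(\lambda-\alpha)^2=1+\alpha^2. \tag{13}$$

The trial function takes the values $\alpha-\lambda\pm1$ at $\pm1$, so it has a pole in $\Delta$ whenever $|\lambda-\alpha|<1$.

*Example 1.* For $\alpha>0$,

$$R^*(x)=\frac{\alpha^2}{\sqrt{1+\alpha^2}-x},\qquad e^*=\sqrt{1+\alpha^2}-\alpha,$$

since the error of this function alternates at $-1$, $e^*$ and $1$. Take $\alpha=1/12$. Then $e^*=0.92013\ldots$, and the pole of $R^*$ is at $1.00346\ldots$, so the problem is nearly degenerate.

On $\{-1,0,1\}$ we find $\lambda_0=3/4$ and $\lambda_1=-2/3$, with trial functions $5/(9x+6)$ and $7/(16x-12)$. Both have poles in $\Delta$, and the classical method cannot begin. The same is true for every $t<5/6$.

Our algorithm selects $j=1$ and starts with the valid lower bound $2/3$. By (13), $|\lambda_1|$ increases on the whole range $-1<t\le e^*$ and reaches $e^*$ at its end. The level is smooth at $t=5/6$, where the pole leaves the interval.

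*Example 2.* For $\alpha=0$ the best approximation is $R^*=0$, which is degenerate, and $e^*=1$. Now

$$\lambda_{0},\lambda_1=\tfrac12\bigl(-t\pm\sqrt{2-t^2}\bigr),$$

and the trial function $(1-\lambda^2)/(x+\lambda)$ has a pole in $\Delta$ for every $t\in(-1,1)$. As $t\to-1$ we have $\lambda_0\to1$, and as $t\to1$ we have $\lambda_1\to-1$, in agreement with (1). The corresponding trial functions tend to $R^*$ in measure but not uniformly.

*Example 3.* Let $m=n$ and $f(x)=\sum_{l=1}^ns_l/(b+l-x)$, where each $s_l=\pm1$. Then $R^*=f$, and by (5) the number $p(f)$ counts the positive $s_l$. Each of the indices $0,\dots,n$ is therefore the only correct one for some $f$. This is why Step 1 compares all $n+1$ levels.
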